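# On the Capacity of Lexicographic Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lexicographic strategies such as take-the-best compare two objects by the first cue that tells them apart. They form a finite subclass of the linear strategies, which weight and add all cues. We ask how much pure noise they can fit. By a theorem of Cover, the capacity of linear strategies is two randomly answered comparisons per cue. We prove that lexicographic strategies with cue permutation and inversion also have capacity 2. Moreover, their growth function attains the Sauer–Shelah bound up to a factor $e^{o(n)}$ at every sample size proportional to the number $n$ of cues.

Without inversion a different constant appears. We show that the capacity of cue permutations is exactly $\pi^2/6$ over distributions with boundedly many kinds of cues and boundedly many discriminating cues per pair. The same constant is the sharp threshold for fitting all but $o(n)$ pairs over the distributions that treat all cues alike. For arbitrary distributions we prove that the capacity is strictly less than 2. Whenever a fit exists, a greedy algorithm finds it.

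**Keywords:** bounded rationality, lexicographic strategy, storage capacity, growth function, sharp threshold, greedy method

# 1 Introduction

A model that agrees with a set of observations is convincing only if it could not have agreed equally well with arbitrary ones. Fast and frugal heuristics are often credited with this virtue. They ignore most of the available information, and their predictive success has been attributed to their insensitivity to accidents of the sample (Gigerenzer and Brighton, 2009). The best known of them, take-the-best, inspects binary cues in a fixed order and lets the first discriminating cue decide (Gigerenzer and Goldstein, 1996). It is thus a lexicographic strategy.

## 1.1 Fitting Noise

Schmitt and Martignon (2006) showed that the lexicographic strategies obtained by permuting and inverting $n$ cues have Vapnik-Chervonenkis (VC) dimension $n$, and that permutations alone achieve at least $n-1$. Their upper bound embeds these strategies into the linear ones, which also have VC dimension $n$. Hence this parameter hardly distinguishes the three classes.

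For linear strategies a finer measure is classical. Suppose that $\alpha n$ comparisons in general position are answered by tossing a coin. With probability tending to one, some linear strategy reproduces all answers if $\alpha<2$, and none does if $\alpha>2$ (Cover, 1965). The number 2 is called the capacity.

We ask for the capacity of lexicographic strategies. The answer depends on the distribution of the pairs. For uniformly random cue profiles, only $O(\log n)$ coin tosses can be fitted, because beyond that every candidate for the first cue makes an error. As in distribution-free learning, we therefore consider the distributions that allow the most noise to be fitted.

## 1.2 Capacity With and Without Inversion

Our first result is that the capacity is 2 when cues may be permuted and inverted (Theorem 4). Giving up all trade-offs between cues thus costs no capacity. This remains true beyond $2n$ pairs: on suitable lists of $\alpha n$ pairs, lexicographic strategies produce as many answer patterns as any class of VC dimension $n$ can, up to a factor $e^{o(n)}$.

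The main result concerns strategies that only permute the cues. We construct distributions for which any number below
$$\pi^2/6=1.6449\ldots$$
of coin tosses per cue can be fitted (Theorem 6). We then prove that this constant is optimal in two large families of distributions (Theorem 7). Above it, every permutation makes a linear number of errors, except with exponentially small probability.

We do not know whether $\pi^2/6$ is optimal among all distributions. We do prove, without any assumption on the pairs, that the capacity of cue permutations is less than 2 (Theorem 9). In contrast, linear strategies with positive weights still have capacity 2. So capacity is lost only when trade-offs and inversions are both forbidden.

## 1.3 Related Work

Martignon and Hoffrage (2002) describe lexicographic strategies as linear strategies with noncompensatory weights. Booth et al. (2010) determine VC dimensions for more general lexicographic models. We are not aware of earlier work on the capacity of these classes, or on the exponential rate of their growth function.

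With inversion, the greedy algorithm used here is the pure literal rule for satisfiability, which Broder et al. (1993) analyzed on random formulas. Our analysis uses the tree recursion of Luby et al. (1998), who treat both that rule and erasure codes. The size distribution in Section 3, and the use of a small expanding structure to finish the process, come from the codes of Luby et al. (2001). The passage from random signs to random quotas resembles the equivalence of cascade and threshold models in Kempe et al. (2003).

Without inversion, a pair is an AND/OR precedence constraint (Möhring et al., 2004). We expose such constraints step by step, in the spirit of Darling and Norris (2005). Integrating the resulting condition is analogous to the area arguments of coding theory (Ashikhmin et al., 2004). Sharp thresholds are known for particular random constraints of a related kind, such as the threshold $1.2277\ldots$ for rooted triplets (Arvanitakis et al., 2026). Our problem is to optimize the threshold over distributions of constraints. The first count in Section 5 is a leave-one-out argument of the type used by Haussler et al. (1994).

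## 1.4 Outline

Section 2 contains definitions and three basic facts. Section 3 treats strategies with inversion. Section 4 derives the constant $\pi^2/6$, and Section 5 gives the upper bound for arbitrary distributions. Sections 6 and 7 contain open questions and conclusions.

# 2 Lexicographic Strategies and Noise

We first define the capacity and recall the bound inherited from linear strategies. We then describe the algorithm on which all proofs rely.

## 2.1 Definitions

A *pair* $\langle a,b\rangle$ consists of distinct vectors $a,b\in\{0,1\}^n$ and asserts that $a$ is the smaller object. Cue $i$ is a *pro* of the pair if $a_i<b_i$ and a *con* if $a_i>b_i$. Pros and cons together form the *support*, whose cardinality is the *size* of the pair. Any two disjoint sets of cues, not both empty, are the pros and cons of some pair, and nothing else about a pair will matter.

A *lexicographic strategy* is given by a permutation of the cues. The first cue that lies in the support of a pair *decides* it, and the inference is correct if this cue is a pro. A strategy with *inversion* may in addition invert some cues, which exchanges their roles as pro and con in every pair. A *linear strategy* is given by $w\in\mathbb R^n$ and is correct on $\langle a,b\rangle$ if $w\cdot(b-a)>0$.

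A strategy *fits* a list $L$ of pairs if it is correct on all of them. Lists may contain repetitions. We write $\mathrm{opt}(L)$ for the least number of errors made on $L$ by a cue permutation.

*Reversing* a pair exchanges its pros and cons. A list of $m$ pairs has $2^m$ *orientations*, obtained by reversing any subset of its entries. The *growth function* $\Pi(n,m)$ is the maximum, over lists of $m$ pairs, of the number of orientations fitted by lexicographic strategies with inversion.

A *noise distribution* is a distribution on pairs that is invariant under reversal. Equivalently, two objects are drawn in an arbitrary way and a fair coin says which is smaller. A *noise sample* is a list of independent draws from a noise distribution. The *capacity* of a class of strategies is the supremum of all $\alpha$ for which there are noise distributions, one for each $n$, such that a sample of $\lfloor\alpha n\rfloor$ pairs is fitted by some member of the class with probability $1-o(1)$.

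Throughout, $H(x)=-x\ln x-(1-x)\ln(1-x)$.

## 2.2 Lexicographic and Linear Strategies

Giving weight $\pm2^{n-t}$ to the cue in position $t$ turns a lexicographic strategy into a linear one. Cover (1965) showed that $m$ hyperplanes through the origin cut $\mathbb R^n$ into at most $2\sum_{k<n}\binom{m-1}{k}\le\sum_{k\le n}\binom mk$ regions. The last sum is also the Sauer–Shelah bound for classes of VC dimension $n$. This gives the following statement.

**Proposition 1.** *At most $\sum_{k\le n}\binom mk$ orientations of a list of $m$ pairs are fitted by linear strategies. In particular, all classes considered here have capacity at most 2.*

## 2.3 Greedy Fitting

A cue is *safe* for a set $U$ of pairs if it is not a con of any of them. When inversion is allowed, a cue is also safe if it is not a pro of any of them.

**Algorithm 1** GREEDY FIT

> **Input:** a list $L$ of pairs
> **Output:** a sequence of cues
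> $U:=L$;
> **while** some unused cue is safe for $U$ **do**
> &emsp;append the smallest such cue, inverted if necessary;
> &emsp;remove from $U$ the pairs whose support contains it
> **end while**

We call the pairs in $U$ *undecided*. The algorithm never decides a pair incorrectly. Without inversion it is the error-free phase of the greedy algorithm of Schmitt and Martignon (2006), and in that case the next fact is part of their Theorem 9.

**Proposition 2.** *With or without inversion,* GREEDY FIT *uses all $n$ cues if and only if $L$ can be fitted.*

*Proof.* If all cues are used, the output fits $L$. Conversely, fix a strategy that fits $L$. At any stage, the supports of the undecided pairs consist of unused cues. Hence the unused cue that comes first in the fixed strategy is safe. □

The following device removes a small remainder of undecided pairs.

**Proposition 3.** *For all $\alpha,\varepsilon>0$ there is an $\eta>0$ with the following property. Take a list of at most $\alpha n$ pairs and add at least $\varepsilon n$ auxiliary cues. Give each pair, independently and uniformly, three pros and three cons among these cues. With probability $1-o(1)$, every set of at most $\eta n$ pairs is fitted by a permutation of the auxiliary cues.*

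*Proof.* It suffices that every nonempty set $J$ of $s\le\eta n$ pairs has an auxiliary cue that occurs in exactly one pair of $J$ and is a pro there. We can then put this cue first and continue with the other pairs.

Draw the $6s$ auxiliary cues of $J$ one by one. For large $n$, each draw repeats an earlier cue with conditional probability at most $12s/(\varepsilon n)$. If there are fewer than $3s/2$ repeats, more than $3s$ cues occur exactly once. Since only $3s$ draws are cons, one of these cues is a pro. For $\eta\le\varepsilon/12$, the probability that some $J$ fails is therefore at most
$$\sum_{1\le s\le\eta n}\Big(\frac{e\alpha n}{s}\Big)^s2^{6s}\Big(\frac{12s}{\varepsilon n}\Big)^{3s/2}=\sum_{1\le s\le\eta n}\Big(C\sqrt{s/n}\Big)^s,$$
where $C$ depends only on $\alpha$ and $\varepsilon$. Choose $\eta$ with $C\sqrt\eta\le1/2$. Then the $s$-th term is at most $2^{-s}$ and tends to zero, so the sum tends to zero. □

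# 3 Capacity of Lexicographic Strategies With Cue Inversion

Suppose that the pairs containing a given cue are decided one after another by other cues. The cue becomes safe as soon as it has the same role in all its remaining pairs. For random roles, this final run has mean length about 2. We show that a suitable distribution lets almost all of these runs be used in full.

**Theorem 4.** *Lexicographic strategies with inversion have capacity 2. Moreover, for every $\alpha\ge2$,*
$$\Pi(n,\lfloor\alpha n\rfloor)=e^{n\alpha H(1/\alpha)+o(n)}=e^{o(n)}\sum_{k\le n}\binom{\lfloor\alpha n\rfloor}{k}.$$

*Proof.* The upper bounds follow from Proposition 1, and the last equality follows from Stirling's formula. For the lower bounds, fix an integer $D$. Generate a pair by drawing its size $d$ with probability
$$\lambda_d=\frac{1+1/D}{d(d-1)},\qquad d=2,\dots,D+1.$$
Then draw a uniform support of that size, and make each of its cues a pro or a con by an independent fair coin. This is a noise distribution.

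We compare GREEDY FIT with a *quota process* that sees only the supports. For a parameter $\beta>1$, each cue $i$ receives an independent quota $r_i\ge1$ with $\Pr(r_i>s)=(1-1/\beta)^s$. The process runs like GREEDY FIT, except that cue $i$ counts as safe if it occurs in at most $r_i$ undecided pairs.

**Claim 1.** *For fixed supports and $\beta=2$, the sequences of cues produced by the two processes have the same distribution.*

A candidate sequence determines the sets $U_0\supseteq U_1\supseteq\cdots$ of undecided pairs. In both processes a safe cue stays safe. So the event that exactly this sequence is produced is an intersection of one event for each cue. Each of these has the form "not safe for $U_a$, but safe for $U_b$" with $a<b$, where one of the two conditions may be absent.

In both processes these events are independent for different cues. Also, a cue that occurs in $s$ pairs of a fixed set is safe for that set with probability $\min\{1,2^{1-s}\}$ in both. Hence the probabilities agree, and the claim follows.

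**Claim 2.** *Let the number $m$ of pairs satisfy $m/n\to\alpha_0$, and let $\beta\ge(1+1/D)\alpha_0$. Then the quota process leaves $o(n)$ pairs undecided in expectation.*

Consider the incidence graph of pairs and cues. The neighborhood of a given pair, up to any fixed depth, converges in distribution to a branching tree. In this tree a cue has, independently for each $d$, a Poisson number of child pairs of size $d$ with mean $\alpha_0d\lambda_d$. Each of them has $d-1$ child cues.

Cut the tree at a generation of cues and call the cues of that generation *stuck*. Going upward, call a pair stuck if all its child cues are stuck. Call a cue $i$ stuck if at least $r_i$ of its child pairs are stuck. When the process stops, every cue $i$ of an undecided pair occurs in more than $r_i$ undecided pairs. By induction from the leaves, every undecided pair of the tree is stuck.

Let $u_t$ be the probability that a cue $t$ generations of cues above the cut is stuck, so that $u_0=1$. A cue one generation higher has a Poisson number $Y$ of stuck child pairs, with mean
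$$\alpha_0\sum_dd\lambda_du_t^{d-1}\le\beta\sum_{k=1}^D\frac{u_t^k}{k}.$$
Therefore
$$u_{t+1}=1-\mathbb E\,(1-1/\beta)^Y\le1-\exp\Big(-\sum_{k=1}^D\frac{u_t^k}{k}\Big).$$
The right-hand side is continuous in $u_t$ and is less than $u_t$ whenever $0<u_t\le1$. Thus $u_t\to0$. The root is stuck with probability at most $u_t$ when its children are $t$ generations above the cut. Letting first $n$ and then $t$ tend to infinity proves the claim.

Now fix $\varepsilon>0$ and let $m=\lfloor\alpha n\rfloor$. Use the above distribution on $n_0=\lfloor(1-\varepsilon)n\rfloor$ main cues, and use the other cues as in Proposition 3. Put $\alpha_0=\alpha/(1-\varepsilon)$. Let $E$ be the event that the process on the main cues leaves at most $\eta n$ pairs undecided. The auxiliary cues are drawn independently of the main cues. By Claim 1 and Proposition 3, the sample is fitted with probability at least $(1-o(1))\Pr_2(E)$, where the subscript is the parameter of the quotas.

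If $\alpha<2$, choose $\varepsilon$ and $D$ with $(1+1/D)\alpha_0\le2$. Claim 2 and Markov's inequality give $\Pr_2(E)\to1$. Hence the capacity is 2.

If $\alpha\ge2$, let $\beta=(1+1/D)\alpha_0$. Under $\Pr_\beta$, with probability $1-o(1)$, the event $E$ occurs and $|\sum_ir_i-\beta n_0|\le n^{2/3}$. On this event the likelihood ratio of $\Pr_2$ to $\Pr_\beta$ is
$$\prod_{i=1}^{n_0}\frac{2^{-r_i}}{\beta^{-1}(1-1/\beta)^{r_i-1}}=2^{-\beta n_0}e^{n_0\beta H(1/\beta)+o(n)}.$$
So $\Pr_2(E)$ is at least of this order. The expected number of fitted orientations of a noise sample is $2^m$ times the probability that the sample is fitted. It follows that
$$\ln\Pi(n,m)\ge(m-\beta n_0)\ln2+n_0\beta H(1/\beta)-o(n).$$
Letting $\varepsilon\to0$ and $D\to\infty$ completes the proof. □

# 4 Capacity of Cue Permutations

From now on GREEDY FIT does not invert cues. We consider two families of noise distributions.

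A distribution is *exchangeable* if it is invariant under all permutations of the cues. Its pairs may have any size.

A distribution is *$D$-simple* if its pairs have size at most $D$ and the cues can be partitioned into *kinds*, each containing at least $n/D$ cues, such that the distribution is invariant under permutations within each kind. Different kinds may occur with different frequencies and in arbitrary combinations.

We begin with an exact description of the algorithm on a $D$-simple distribution. Let kind $s$ contain $n_s$ cues. The *type* of a pair is $(p,q)$, where $p_s$ and $q_s$ are its numbers of pros and cons of kind $s$.

We replace the pros of each pair by *clocks* $T_s$, one for each kind. Given the type, $T_s$ is the least element of a uniform $p_s$-element subset of $\{1,\dots,n_s-q_s\}$, and $T_s=\infty$ if $p_s=0$. Given the types, all clocks are independent of each other and of the cons.

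Let $k$ be an integer vector with $0\le k_s\le n_s$. Call a pair *open at $k$* if $T_s>k_s$ for all $s$. Let $N_s(k)$ be the number of cues of kind $s$ that are not a con of any pair open at $k$. For a sample of $m$ pairs, put
$$u_s=1-\frac{k_s}{n_s},\qquad u^p=\prod_su_s^{p_s},\qquad F_s(u)=\frac m{n_s}\,\mathbb E\,[q_su^p],$$
where the expectation is over the type of one pair.

**Proposition 5.** *A sample of $m\le\alpha n$ pairs from a $D$-simple distribution can be coupled with the clocks so that the following holds.*

1. *Whenever* GREEDY FIT *has used $k_s$ cues of each kind $s$, the undecided pairs are those open at $k$. Exactly $N_s(k)-k_s$ unused cues of kind $s$ are then safe.*
2. *For every $\gamma>0$ there is a $\kappa=\kappa(\alpha,\gamma,D)>0$ such that, for large $n$, with probability at least $1-e^{-\kappa n}$,*
$$\big|N_s(k)/n_s-e^{-F_s(u)}\big|\le\gamma\quad\text{for all $s$ and $k$.}\tag{1}$$

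*Proof.* Condition on all types and all cons. At each step reveal only which pairs are decided by the chosen cue. This information determines the next cue. Given the information, the pros of an undecided pair in kind $s$ form a uniform subset of the $n_s-q_s-k_s$ unused cues of that kind that are not its cons. These subsets are independent.

The next cue is not a con of any undecided pair. If it has kind $s$, it therefore decides these pairs independently, each with its probability $p_s/(n_s-q_s-k_s)$. This equals $\Pr(T_s=k_s+1\mid T_s>k_s)$. So the process driven by the pros and the process driven by the clocks have the same transition probabilities and can be coupled to coincide. Used cues do not occur in undecided pairs, so they are all counted by $N_s(k)$. This proves the first part.

A pair of type $(p,q)$ is open at $k$ with probability $u^p+O(1/n)$. Independently, it has a given cue of kind $s$ as a con with probability $q_s/n_s$. Hence $\mathbb E\,N_s(k)=n_se^{-F_s(u)}+O(1)$, uniformly in $k$ and in the distribution. Changing the type, cons, and clocks of one pair changes $N_s(k)$ by at most $D$. By the bounded differences inequality (McDiarmid, 1989), a deviation of $z$ from the mean has probability at most $2e^{-2z^2/(mD^2)}$. A union bound over the at most $D(n+1)^D$ choices of $s$ and $k$ gives (1). □

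Suppose there is only one kind, and every pair has both pros and cons. Then the algorithm keeps running essentially as long as $F(u)<-\ln(1-u)$. Now
$$\int_0^1F(u)\frac{du}u=\frac mn\,\mathbb E\,\frac qp\ge\frac mn,\qquad\text{whereas}\qquad\int_0^1-\ln(1-u)\frac{du}u=\sum_{d\ge1}\frac1{d^2}=\frac{\pi^2}6.$$
The inequality holds because $(p,q)$ and $(q,p)$ are equally likely and $q/p+p/q\ge2$. This suggests both the threshold and the distribution that attains it.

**Theorem 6.** *Let $\alpha<\pi^2/6$, and let $L$ be a noise sample of $\lfloor\alpha n\rfloor$ pairs.*

1. *There are exchangeable distributions for which $\mathrm{opt}(L)/n\to0$ in probability.*
2. *For some $D$, there are $D$-simple distributions for which* GREEDY FIT *fits $L$ with probability $1-o(1)$.*

*Proof.* Choose $K$ with $Z=\sum_{d\le K}d^{-2}>\alpha$. For $d=1,\dots,K$, with probability $1/(Zd^2)$, let a pair have $d$ pros and $d$ cons, placed uniformly. For any $m\le Zn$,
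$$F(u)\le\sum_{d=1}^K\frac{u^d}d<-\ln(1-u)\qquad(0<u\le1).$$
Fix $\theta>0$. On $[\theta,1]$, the difference $e^{-F(u)}-(1-u)$ is bounded below by a positive constant. By Proposition 5, with probability $1-o(1)$ we have $N(k)>k$ for all $k\le k_0=\lfloor(1-\theta)n\rfloor$. The algorithm then makes at least $k_0$ steps.

The pairs are open at $k_0$ independently, each with probability at most $\theta+o(1)$. So at most $2\theta m$ pairs remain undecided, with probability $1-o(1)$. Since $\theta$ is arbitrary, the first part follows.

For the second part, choose $\varepsilon$ with $\alpha/(1-\varepsilon)<Z$. Apply this construction to $\lfloor(1-\varepsilon)n\rfloor$ cues and use the others as in Proposition 3. The resulting distribution has two kinds and pairs of bounded size. A fit exists with probability $1-o(1)$, and the algorithm finds it by Proposition 2. □

With several kinds, a permutation may use up the kinds at different speeds. The pros of a pair can then be favored over its cons. We show that the reversed pairs cancel any gain from this.

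**Theorem 7.** *For every $\alpha>\pi^2/6$ and every $D$ there is a $\kappa>0$ such that the following holds for large $n$. If $L$ is a sample of $\lfloor\alpha n\rfloor$ pairs from a noise distribution that is $D$-simple or exchangeable, then*
$$\Pr(\mathrm{opt}(L)\le\kappa n)\le e^{-\kappa n}.$$

*Proof.* We first treat exact fits. All estimates are uniform over the distributions in question. Let $m=\lfloor\alpha n\rfloor$.

**Claim 3.** *For $D$-simple distributions, $L$ is fitted with probability $e^{-\Omega(n)}$.*

Fix $\alpha_1$ with $\pi^2/6<\alpha_1<\alpha$. Choose $\theta\in(0,1)$ so small that, with $\ell=\ln(1/\theta)$,
$$\alpha\big(1-(1+\ell/2+D\ell)\theta\big)>\alpha_1.\tag{2}$$
Let $f_\gamma(z)=\min\{\alpha D^2,-\ln(1-z-\gamma)\}$, read as $\alpha D^2$ when $z+\gamma\ge1$. By dominated convergence we can choose $\gamma>0$ with
$$\int_\theta^1f_\gamma(z)\frac{dz}z<\alpha_1.$$
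By Proposition 5, it suffices to show that for large $n$ a fit is incompatible with (1).

Suppose that both hold. By Proposition 2 the algorithm makes $n$ steps, so $u$ follows a lattice path from $(1,\dots,1)$ to $(0,\dots,0)$. Put $v_s=-\ln\max\{u_s,\theta\}$, which increases from $0$ to $\ell$. Define
$$I=\sum_{\text{steps}}\ \sum_sn_sF_s(u)\,\Delta v_s.$$
Here $\Delta$ denotes the increment in a step, and all other quantities are evaluated before the step.

Before a step of kind $s$ we have $N_s(k)>k_s$, so (1) gives $e^{-F_s(u)}>1-u_s-\gamma$. Also $F_s\le\alpha D^2$. Thus $F_s(u)\le f_\gamma(u_s)$ at such a step. The contribution of kind $s$ to $I$ is therefore at most $n_s$ times a Riemann–Stieltjes sum for the integral above. Hence $I\le\alpha_1n$ for large $n$.

For a lower bound, regard the path as fixed. For a type $(p,q)$ put $x=\sum_sp_sv_s$ and $y=\sum_sq_sv_s$, so that
$$I=m\,\mathbb E\sum_{\text{steps}}u^p\,\Delta y.$$
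Either $u^p=e^{-x}$ or $e^{-x}\le\theta$, so $u^p\ge e^{-x}-\theta$. The total increase of $y$ is at most $D\ell$. Reversal exchanges $x$ and $y$ and preserves the distribution. Consequently,
$$I\ge\frac m2\,\mathbb E\sum_{\text{steps}}\big(e^{-x}\Delta y+e^{-y}\Delta x\big)-m\theta D\ell.\tag{3}$$

Consider the continuously differentiable function
$$\Phi(x,y)=-(2+|x-y|)\,e^{-\max\{x,y\}}.$$
For $x\ge y$ we have $\partial_y\Phi=e^{-x}$ and $\partial_x\Phi=(1+x-y)e^{-x}\le e^{-y}$. By symmetry, $\partial_y\Phi\le e^{-x}$ and $\partial_x\Phi\le e^{-y}$ hold everywhere. Since $x$ and $y$ never decrease, each term of the sum in (3) is at least $\Delta\Phi$.

Initially $\Phi=-2$. At the end $\max\{x,y\}\ge\ell$, and so $\Phi\ge-(2+\ell)\theta$. Thus
$$I\ge m\big(1-(1+\ell/2+D\ell)\theta\big).$$
By (2), this exceeds $\alpha_1n$ for large $n$. The contradiction proves the claim.

**Claim 4.** *For exchangeable distributions, $L$ is fitted with probability $e^{-\Omega(n)}$.*

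Choose $\varepsilon\in(0,1)$ with $\alpha-2\varepsilon>\pi^2/6$. Then choose $0<\eta<\varepsilon/8$ with $H(\eta)<\varepsilon/32$, and $D'$ with $(1-\eta)^{D'}\le1/16$. Call a pair *long* if its size exceeds $D'$, and condition on which entries of $L$ are long. The other entries form a noise sample from a $D'$-simple distribution. If there are fewer than $\varepsilon n$ long pairs, Claim 3 with $\alpha-2\varepsilon$ applies to that sample.

So suppose there are $M\ge\varepsilon n$ long pairs. Fix a set $S$ of $\lceil\eta n\rceil$ cues. We bound the probability that $S$ is the set of initial cues of a fitting permutation. The support of a long pair misses $S$ with probability at most $1/16$. Hence at least half of the long pairs miss $S$ with probability at most $2^M16^{-M/2}=2^{-M}$.

Otherwise, $t>M/2$ long pairs meet $S$, and $|S|\le t/4$ for large $n$. Their restrictions to $S$ must be fitted by a permutation of $S$. Condition on the pairs up to reversal. By Proposition 1 and Hoeffding's inequality, this happens with probability at most
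$$2^{-t}\sum_{k\le t/4}\binom tk\le e^{-t/8}\le e^{-M/16}.$$
For large $n$ there are at most $e^{\varepsilon n/32}$ choices of $S$. So the probability of a fit is at most $2e^{-\varepsilon n/32}$, which proves the claim.

Finally, apply the two claims with some $\alpha'$ strictly between $\pi^2/6$ and $\alpha$, obtaining a bound $e^{-\kappa_0n}$. If $\mathrm{opt}(L)\le\kappa n$, then $L$ is fitted after $\lfloor\kappa n\rfloor$ entries are deleted. For small $\kappa$, at least $\alpha'n$ entries remain, and there are at most $e^{\kappa_0n/2}$ ways to delete. A union bound, with $\kappa\le\kappa_0/2$, proves the theorem. □

**Corollary 8.** *The capacity of cue permutations, taken over all sequences of distributions that are $D$-simple for some fixed $D$, is exactly $\pi^2/6$.*

# 5 Cue Permutations Under Arbitrary Distributions

The previous section used symmetry among the cues. We now show that no list of pairs, however structured, brings cue permutations close to Cover's bound. The idea is that near this bound almost every cue must be delayed by a pair that delays no other cue. A few reversals then produce many orientations in which this fails.

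**Theorem 9.** *There is a $\delta>0$ such that, for every $n$ and every list of $m\ge(2-\delta)n$ pairs, fewer than $(1-\delta)2^m$ orientations are fitted by cue permutations.*

*Proof.* We take $\delta=300^{-256}$ and make no attempt to optimize it. Suppose some list violates the statement. Deleting pairs does not decrease the fraction of fitted orientations, so we may assume $m\le2n$.

For an orientation $\sigma$, let $\sigma^j$ be the result of reversing pair $j$. The *run* of $\sigma$ is the sequence produced by GREEDY FIT. The *time* of a pair is the step at which it is decided, or $\infty$ if it remains undecided. We use three further notions, all relative to $\sigma$.

- A pair is a *blocker* of each of its cons.
- A blocker of cue $i$ *holds* $i$ if its time is strictly larger than that of every other blocker of $i$. Each cue is held by at most one pair.
- A pair is *pivotal* if deleting it changes the run.

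Suppose that deleting $j$ first changes the run at step $t$. The cue $i$ chosen at this step of the new run has, in $\sigma$, $j$ as its only blocker that is undecided after $t-1$ steps. So $j$ holds $i$. In the new run, $i$ is the first cue from the support of $j$, and it is a pro of the reversed pair. Hence the new run is also the run of $\sigma^j$, and $j$ is not pivotal in $\sigma^j$.

A *state* $(\sigma,i)$ consists of an orientation and a cue. There are $n2^m$ states, and we give them the uniform measure. A state is *regular* if $i$ is held by a pivotal pair $j$ that holds no other cue. In that case we define the *move* $(\sigma,i)\to(\sigma^j,i)$. By the preceding paragraph, every move has the following property.

(M) *For some $t$, the runs of $\sigma$ and $\sigma^j$ share their first $t-1$ steps. These steps decide all blockers of $i$ other than $j$. At step $t$ of the run of $\sigma^j$, cue $i$ is chosen and decides $j$. The pair $j$ is not pivotal in $\sigma^j$.*

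**Claim 5.** *The irregular states have measure at most $3\delta$.*

If $\sigma$ can be fitted, the run without $j$ uses all cues. Its first cue from the support of $j$ is a con in one of $\sigma$ and $\sigma^j$, and in that orientation $j$ is pivotal. Write the number of pivotal combinations $(\sigma,j)$ as $\nu\cdot n2^m$. Then
$$\nu\ge(1-\delta)\frac m{2n}\ge1-\frac{3\delta}2.$$
Let $\rho$ be the measure of the regular states. A pivotal pair holds at least one cue, and it holds at least two unless it belongs to a regular state. Thus $\rho+2(\nu-\rho)\le1$, which gives $\rho\ge1-3\delta$.

**Claim 6.** *If a set of states has measure $z$, the states that move into it have measure at most $\sqrt{5z}$.*

Let $r(\sigma,i)$ be the number of moves into $(\sigma,i)$, so that $\mathbb E\,r\le1$. We count the triples $(\sigma,i,\{j,j'\})$ in which $j\ne j'$ are the pairs reversed by two such moves. By (M), both pairs are decided by $i$ in the run of $\sigma$, say at step $t$, and neither is pivotal. Delete both and distinguish two cases.

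Suppose first that the initial $t-1$ steps are unchanged. They use no cue of $j$ or $j'$, so they are also the initial steps for the orientation $\tau$ in which both pairs are reversed. In $\tau$, the pairs $j,j'$ are blockers of $i$ with strictly larger times than all its other blockers. So the state $(\tau,i)$ determines the triple.

Otherwise, a different cue $h$ is chosen at the first changed step, which precedes step $t$. The blockers of $h$ in $\sigma$ that are undecided at this moment form a nonempty subset of $\{j,j'\}$. This subset is not a singleton, since neither pair is pivotal. So $j,j'$ are blockers of $h$ with strictly larger times than all its other blockers, and $i$ is the cue that decides them. Now the state $(\sigma,h)$ determines the triple.

Each case accounts for at most $n2^m$ triples. Hence $\mathbb E\binom r2\le2$ and $\mathbb E\,r^2\le5$. The claim follows from the Cauchy–Schwarz inequality.

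We now make the states into a directed graph. Besides the moves, it has two sorts of arcs $(\sigma,i)\to(\sigma,i')$.

(a) The state $(\sigma,i)$ is regular, the pair $j$ holding $i$ is a blocker of $i'$, and at most five blockers of $i'$ have time at least that of $j$.

(b) Cue $i$ decides the pair that holds $i'$.

At most five arcs of sort (a) and at most one arc of sort (b) enter any state.

**Claim 7.** *At least one third of all states reach an irregular state along at most eight arcs.*

Fix $\sigma$. Call a cue $i$ *deep* if $(\sigma,i)$ and the states reached from it by one and two moves are all regular. If $i$ is not deep, at most two arcs lead to an irregular state.

For a deep cue, let $j_1,j_2,j_3$ be the pairs that hold it in these three states. By (M), they are blockers of $i$ in $\sigma$ with strictly decreasing times, and all other blockers have smaller times still. Moreover, for $k=2,3$, the first $k-1$ moves leave the run unchanged up to and including the time of $j_k$.

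At most $m/3\le2n/3$ deep cues share none of their three pairs with another deep cue. It therefore suffices to treat a deep cue $i$ that shares one of its pairs, say $j$, with a deep cue $i'\ne i$. By regularity, $j$ does not hold both cues in $\sigma$, so its time $T$ is finite.

After at most two moves from $(\sigma,i)$ we reach a regular state $(\tau,i)$ in which $j$ holds $i$. The first $T$ steps of the run are unchanged. In $\sigma$, at most three blockers of $i'$ have time at least $T$. At most two pairs have been reversed, so in $\tau$ there are at most five such blockers, and $j$ is one of them. Follow the arc of sort (a) to $(\tau,i')$.

Now make moves as long as the current state is regular. We maintain that the first $T$ steps are unchanged, that $j$ holds $i$, and that $j$ is a blocker of $i'$. In a regular state, the pair $j'$ holding $i'$ is different from $j$, because $j$ holds $i$. Thus $j'$ has time greater than $T$ and is not a blocker of $i$. By (M), reversing $j'$ first changes the run at a step $t>T$.

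If $i$ is a pro of $j'$ before this reversal, then afterwards $j'$ holds $i$, is decided by $i'$, and is not pivotal. An arc of sort (b) then leads to an irregular state, and we stop.

Otherwise the invariant is preserved, and the number of blockers of $i'$ with time at least $T$ drops by one. Once $j$ is the only such blocker, it holds both $i$ and $i'$, and the state is irregular. So this phase has at most four moves. The whole path has at most $2+1+4+1=8$ arcs, which proves the claim.

Let $z_k$ be the measure of the states that reach an irregular state along at most $k$ arcs. By Claim 6 and the bounds on incoming arcs,
$$z_{k+1}\le7z_k+\sqrt{5z_k}\le10\sqrt{z_k}.$$
Together with Claim 5, this gives $z_8\le100\,(3\delta/100)^{1/256}<1/3$, contradicting Claim 7. □

Cue permutations are linear strategies with positive weights. One might suspect that positivity alone causes the loss, but it does not.

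**Corollary 10.** *The capacity of cue permutations lies between $\pi^2/6$ and $2-\delta$. The capacity of linear strategies with positive weights is 2.*

*Proof.* The first statement follows from Theorem 6 and, after conditioning on the pairs up to reversal, from Theorem 9.

For the second, take the distributions from the proof of Theorem 4. Their pairs have bounded size. With a bounded number of new cues, enlarge the smaller side of each pair until it has equally many pros and cons. This preserves invariance under reversal. A fitting lexicographic strategy with inversion gives a fitting weight vector that vanishes on the new cues. Adding one constant to all weights changes no inference, and a large constant makes all weights positive. □

# 6 Open Questions

The proof of Theorem 7 relies on concentration within large kinds of cues. It does not cover distributions in which small groups of cues tend to occur together. For these we have only the very small gap of Theorem 9.

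- Is the capacity of cue permutations equal to $\pi^2/6$ over all distributions?

Theorem 9 also applies when the pairs are chosen deliberately and only their orientations are random. Such lists can be more regular than independent samples.

- How many coin tosses per cue can permutations fit on a deliberately chosen list?

Theorem 4 determines the exponential rate of the growth function when inversion is allowed.

- What is this rate for cue permutations alone?

# 7 Conclusions

Linear strategies, lexicographic strategies with inversion, and cue permutations have essentially the same VC dimension. We have compared them by their ability to fit random answers. The first two classes have the same capacity and the same exponential growth rate. The third has a strictly smaller capacity, which is $\pi^2/6$ over simple distributions.

These results bear on how a successful fit should be interpreted. In some environments, $1.64n$ comparisons answered by a coin are almost always explained perfectly by an ordering of the $n$ cues. If inversion is allowed, the same holds for $1.99n$ comparisons. In both cases a greedy algorithm finds the explanation. Whether one-reason decision making protects against fitting noise therefore depends on the distribution of the cues and on whether their directions are fixed in advance.
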